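# WORST-CASE CONVERGENCE OF SPLITTING ALGORITHMS WITH SKIPPED AVERAGES UNDER AN ERROR BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lenoir and Mahey accelerate the Douglas-Rachford method by applying its non-expansive operator several times between two averaging steps. They measure the gain by a trigonometric product which is exact for plane rotations. We consider all non-expansive operators of a Hilbert space which satisfy an error bound with constant $\kappa$. For every periodic averaging sequence, we prove that this product determines, up to a logarithmic factor, the worst-case number of evaluations needed to halve the distance to the solutions, counted in whole periods. The best order of this number is $\kappa^{2^m/(2^m-1)}$ when $m$ distinct powers of the operator are allowed, and $\kappa^{1+1/n}$ with a fixed number $n$ of averages per period. The lower bounds already hold for two lines in the plane. Finally, we build piecewise linear-quadratic problems on which the product predicts an asymptotic rate below $0.99$ while the true rate is arbitrarily close to $1$.

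*Mathematics Subject Classification.* 65K05, 47H09, 90C25.
*Key words and phrases.* Operator splitting, averaging sequence, error bound, entropy.

## 1. Introduction

Our starting point is the convex program

$$\text{Minimize}\quad F(y)+C(y), \tag{1}$$

where $F$ and $C$ are closed proper convex functions whose proximal operators can be computed separately. In decomposition problems, $F$ gathers the costs of independent subsystems and $C$ couples them. The Douglas-Rachford method [14] solves (1) by looking for a fixed point of a non-expansive operator $\mathcal F$. At each iteration it replaces the current point $x$ by the midpoint of $x$ and $\mathcal Fx$.

When $F$ and $C$ are polyhedral, $\mathcal F$ is a folding in the sense of Lawrence and Spingarn [10], and the iterates end up spiraling in a subspace where $\mathcal F$ is isometric. Lenoir and Mahey [11] proposed to cut across this spiral by averaging $x$ with $\mathcal F^Lx$, where the *length* $L$ runs periodically through a sequence $L_0,\dots,L_a$. On a rotation of angle $\theta$, one period multiplies the error by

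$$\prod_{l=0}^a\left|\cos\frac{L_l\theta}{2}\right|. \tag{2}$$

They deduced an asymptotic rate from (2), tested a few short sequences, and left the choice of the sequence open. This raises two questions. Does (2) say anything before the spiral is reached, or when there is no spiral? And how much can the best sequence gain?

For the classical method, an error bound with constant $\kappa$ yields a linear rate $1-c/\kappa^2$ (see for instance [12]), and this order is exact for two subspaces [3]. Restarting the Halpern iteration, a different method, halves the error in $O(\kappa)$ evaluations by the estimate of [13]. Averaging with a power of the operator is known in machine learning as Lookahead [20], and its global convergence is studied in [16]. The linear acceleration results of [8, 21] use a single length and rest on the spectrum of a Jacobian. A reduction to plane rotations is stated in [19] for the Lipschitz constant of one Lookahead step over gradient iterations. It serves there to obtain non-expansiveness, which is automatic in our setting.

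There is no general reason to trust a linear model for such schedules. For instance, gradient descent with predetermined stepsizes has complexity of order $\kappa^{1/2}$ on quadratic functions of condition number $\kappa$, but of order $\kappa^{0.786\ldots}$ on smooth strongly convex functions [1, 9].

We show that no such polynomial gap occurs here. Section 3 compares the iterates with a randomly stopped orbit of $\mathcal F$ by means of an entropy inequality. In Section 4 we deduce the main result. If an averaging sequence halves the error within $T$ evaluations, counted in whole periods, on the rotations which satisfy a given error bound, then it does so within $O(T\ln 2T)$ evaluations on every non-expansive operator which satisfies the same bound. No differentiability, polyhedrality or uniqueness of the solution is needed. Section 5 gives lower bounds, and sequences of matching order, when the number of distinct lengths or the number of averages per period is prescribed. The example of Section 6 shows that the comparison does not extend from halving times to asymptotic rates.

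## 2. Technical background

As in [11], we write $P_F=(I+\partial F)^{-1}$ and $N_F=2P_F-I$. The operator $N_C\circ N_F$ is non-expansive, and $P_F$ maps its fixed points to solutions of (1).

More generally, let $\mathcal F$ be a non-expansive operator of a real Hilbert space with $fix(\mathcal F)\neq\emptyset$. This set is closed and convex, so the distance $d$ to it is a convex and 1-Lipschitz function.

**Definition 2.1.** Let $\kappa\geqslant1$. The pair $(\mathcal F,x)$ is *$\kappa$-regular* if
$$d(y)\leqslant\kappa\|y-\mathcal Fy\|\qquad\text{whenever } d(y)\leqslant d(x).$$

In finite dimension, a piecewise affine $\mathcal F$ satisfies $d(y)\leqslant\kappa_0\|y-\mathcal Fy\|$ whenever $\|y-\mathcal Fy\|<\delta$, for some $\kappa_0,\delta>0$ [17]. Every pair $(\mathcal F,x)$ is then $\kappa$-regular with $\kappa=\max\{1,\kappa_0,d(x)/\delta\}$. This covers polyhedral problems from any starting point.

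A *step* of integer length $L\geqslant1$ and relaxation $\alpha\in[0,1]$ is the non-expansive operator
$$S_{L,\alpha}=(1-\alpha)I+\alpha\mathcal F^L .$$
We abbreviate $S_{L,1/2}$ to $S_L$. Expanding the squared distance to the projection of $x$ on $fix(\mathcal F)$ gives

$$d(S_{L,\alpha}x)^2\leqslant d(x)^2-\alpha(1-\alpha)\|x-\mathcal F^Lx\|^2. \tag{3}$$

In particular, neither the steps nor $\mathcal F$ itself increase $d$, so they preserve $\kappa$-regularity.

An *averaging sequence* is a list $(L_0,\alpha_0),\dots,(L_a,\alpha_a)$. One period of the algorithm applies
$$\mathcal R=S_{L_0,\alpha_0}\circ\dots\circ S_{L_a,\alpha_a}$$
and costs $\sigma=\sum_lL_l$ evaluations of $\mathcal F$. We call the sequence *standard* if $L_0=1$ and every $\alpha_l$ equals $\frac12$. This is recursion (13) of [11].

**Definition 2.2.** The *halving time* $T(\kappa)$ of an averaging sequence is the least $k\sigma$, with $k$ a positive integer, such that $d(\mathcal R^kx)\leqslant\frac12d(x)$ for all $\kappa$-regular pairs $(\mathcal F,x)$. It is infinite if there is no such $k$.

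Since regularity is preserved, $jT(\kappa)$ evaluations divide the distance by at least $2^j$.

Suppose now that $F$ and $C$ are the indicator functions of two lines through the origin of the plane, at an angle $\theta/2$ with $0<\theta\leqslant\pi$. Then $N_C\circ N_F$ is a rotation of angle $\theta$. It is $\kappa$-regular at every point when $\theta\geqslant\theta_\kappa$, where
$$\theta_\kappa=2\arcsin\frac1{2\kappa},\qquad \frac1\kappa\leqslant\theta_\kappa\leqslant\frac{\pi}{3\kappa}.$$
In complex notation, $\mathcal R$ is the multiplication by
$$p(\theta)=\prod_{l=0}^a\left(1-\alpha_l+\alpha_le^{\mathrm iL_l\theta}\right).$$
We define the worst mean rate on these rotations, and the corresponding gap per period, by
$$\tau(\kappa)=\max_{\theta_\kappa\leqslant\theta\leqslant\pi}|p(\theta)|^{1/\sigma},\qquad\gamma=1-\tau(\kappa)^{2\sigma}.$$
The gap is positive for every standard sequence.

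Halving the error on all these rotations in $k$ periods means that $(1-\gamma)^k\leqslant\frac14$. For $\gamma>0$ this takes between $3\sigma/(4\gamma)$ and $3\sigma/\gamma$ evaluations. In particular,

$$T(\kappa)\geqslant\frac{3\sigma}{4\gamma},\qquad T(\kappa)\geqslant\frac{\ln2}{-\ln\tau(\kappa)}. \tag{4}$$

Below, $K$ and the constants implied by $O(\cdot)$ are absolute. We have not tried to make them small.

## 3. Comparison with a randomly stopped orbit

Consider any finite succession of steps, numbered in the order of execution:
$$x_j=S_{L_j,\alpha_j}x_{j-1},\qquad v_j=\mathcal F^{L_j}x_{j-1}-x_{j-1},\qquad j=1,\dots,k.$$
Let $\xi_1,\dots,\xi_k$ be independent Bernoulli variables with means $\alpha_1,\dots,\alpha_k$. Put $X_0=0$ and $X_j=\xi_1L_1+\dots+\xi_jL_j$.

For a linear operator, $x_k=\mathbb E\,\mathcal F^{X_k}x_0$. The next lemma is a nonlinear substitute for this identity. When all lengths equal one, sums of Bernoulli variables and couplings are already the basis of the residual estimates of [5, 6].

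**Lemma 3.1.** *Let $\beta_j=\mathbb E\,\big|\,\mathbb E[\xi_j\mid X_j]-\alpha_j\big|$. Then*
$$\mathbb E\,\|x_k-\mathcal F^{X_k}x_0\|\leqslant\sum_{j=1}^k\beta_j\|v_j\|.$$

*Proof.* For both values of $\xi_j$ we have $\mathcal F^{\xi_jL_j}x_{j-1}=x_j+(\xi_j-\alpha_j)v_j$. Non-expansiveness therefore gives
$$\|x_j-\mathcal F^{X_j}x_0+(\xi_j-\alpha_j)v_j\|\leqslant\|x_{j-1}-\mathcal F^{X_{j-1}}x_0\|.$$
Take expectations. By Jensen's inequality conditionally on $X_j$, the expectation on the left does not increase when $\xi_j$ is replaced by $\mathbb E[\xi_j\mid X_j]$. Hence
$$\mathbb E\,\|x_j-\mathcal F^{X_j}x_0\|-\beta_j\|v_j\|\leqslant\mathbb E\,\|x_{j-1}-\mathcal F^{X_{j-1}}x_0\|,$$
and it remains to sum over $j$. □

The coefficient $\beta_j$ is large only if $X_j$ reveals its last term. This cannot happen often, because the Shannon entropy $H(X_j)$ then increases. The idea of controlling total variation by entropy increments comes from the study of harmonic functions of random walks [4, 7].

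**Lemma 3.2.** *The following bounds hold.*

i) $\beta_j^2\leqslant2\alpha_j(1-\alpha_j)\,\big(H(X_j)-H(X_{j-1})\big)$.

ii) *If the pair $(L_j,\alpha_j)$ occurs at least $i$ times among the first $j$ steps, then $\beta_j^2\leqslant\alpha_j(1-\alpha_j)/i$.*

*Proof.* Write $\alpha=\alpha_j$. We may assume $0<\alpha<1$, since otherwise $\beta_j=0$.

i) Let $\mu$ and $\mu'$ be the laws of $X_{j-1}$ and $X_{j-1}+L_j$. The law of $X_j$ is $\nu=(1-\alpha)\mu+\alpha\mu'$, and $\mathbb E[\xi_j\mid X_j=t]=\alpha\mu'(t)/\nu(t)$. Thus
$$\beta_j=\alpha\|\mu'-\nu\|_1=\alpha(1-\alpha)\|\mu-\mu'\|_1.$$
The laws $\mu$ and $\mu'$ have the same entropy. Pinsker's inequality $\mathrm{KL}(\mu|\nu)\geqslant\frac12\|\mu-\nu\|_1^2$ for the relative entropy then gives
$$H(X_j)-H(X_{j-1})=(1-\alpha)\mathrm{KL}(\mu|\nu)+\alpha\,\mathrm{KL}(\mu'|\nu)\geqslant\tfrac12\alpha(1-\alpha)\|\mu-\mu'\|_1^2 .$$
The two displays prove i).

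ii) Let $\bar\xi$ be the mean of the Bernoulli variables of $i$ such steps, including step $j$. Permuting these variables changes neither $X_j$ nor the joint law of the $\xi$'s. Hence $\mathbb E[\xi_j\mid X_j]=\mathbb E[\bar\xi\mid X_j]$, and $\beta_j^2\leqslant\mathrm{Var}\,\bar\xi=\alpha(1-\alpha)/i$. □

The variable $X_k$ takes at most $1+\sum_jL_j$ values, so $H(X_k)\leqslant\ln(1+\sum_jL_j)$. Combining Lemmas 3.1 and 3.2 i) with the Cauchy-Schwarz inequality and (3), we obtain the following estimate.

**Corollary 3.1.** *For every finite succession of steps,*
$$\left(\mathbb E\,\|x_k-\mathcal F^{X_k}x_0\|\right)^2\leqslant2\ln\Big(1+\sum_{j}L_j\Big)\left(d(x_0)^2-d(x_k)^2\right).$$

## 4. Global behavior under an error bound

By Corollary 3.1, a run which makes little progress forces the random point $\mathcal F^{X_k}x_0$ to be concentrated. We now show that, if the run damps the rotations, such a concentration can only take place near the fixed points.

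We begin with an estimate of Cesàro means. Its telescoping argument is the usual one in nonlinear ergodic theory [2].

**Lemma 4.1.** *Let $(\mathcal F,x)$ be $\kappa$-regular and let $\lambda\geqslant128\kappa$ be an integer. Then $\bar x=\frac1\lambda\sum_{j=0}^{\lambda-1}\mathcal F^jx$ satisfies $d(\bar x)\leqslant\frac14d(x)$.*

*Proof.* Place the origin at the projection of $x$ on $fix(\mathcal F)$, and let $D=\|x\|=d(x)$. The map $z\mapsto(\bar x+\kappa\mathcal Fz)/(1+\kappa)$ is a strict contraction of the closed ball of radius $D$ into itself. Let $z$ be its fixed point and $w=z-\mathcal Fz$, so that $\bar x-z=\kappa w$. We have
$$\|\mathcal F^{j+1}x-\mathcal Fz\|^2\leqslant\|\mathcal F^jx-z\|^2\leqslant\|\mathcal F^jx-\mathcal Fz\|^2-2\langle\mathcal F^jx-z,w\rangle .$$
Summing over $0\leqslant j<\lambda$ gives $2\lambda\kappa\|w\|^2\leqslant\|x-\mathcal Fz\|^2\leqslant4D^2$. Since $d(z)\leqslant D$, the error bound applies at $z$, and
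$$d(\bar x)\leqslant\|\bar x-z\|+d(z)\leqslant2\kappa\|w\|\leqslant D\sqrt{8\kappa/\lambda}\leqslant D/4. \qquad\square$$

**Proposition 4.1.** *Let $(\mathcal F,x)$ be $\kappa$-regular. Let $X$ be a random variable with finitely many values, all nonnegative integers, such that*
$$|\mathbb E\,e^{\mathrm i\theta X}|\leqslant\tfrac1{24}\qquad\text{for }\ \theta_\kappa/4000\leqslant\theta\leqslant\pi. \tag{5}$$
*Then every point $y$ satisfies*
$$d(y)\leqslant\tfrac12d(x)+49\,\mathbb E\,\|y-\mathcal F^Xx\|.$$

*Proof.* Choose the origin and $D$ as in the previous proof. Let $\rho=\mathbb E\|y-\mathcal F^Xx\|$ and $\lambda=\lceil128\kappa\rceil$, and note that $\theta_\kappa/4000\leqslant1/(24\lambda)$. For a sequence $g$, write $\bar g(t)=\frac1\lambda\sum_{j=0}^{\lambda-1}g(t+j)$. By Lemma 4.1, the orbit $f(t)=\mathcal F^tx$ satisfies
$$\|f(t)\|\leqslant D,\qquad d(\bar f(t))\leqslant D/4\qquad(t\geqslant0).$$

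*Choice of a window.* Let $J$ be the set of values $t$ of $X$ such that $\|y-f(t)\|\leqslant24\rho$. Markov's inequality gives $\mathbb P(X\notin J)\leqslant\frac1{24}$. Let $t_0$ and $t_0+n$ be the smallest and the largest elements of $J$. Then $n\geqslant\lambda$, since otherwise
$$|\mathbb E\,e^{\mathrm iX/\lambda}|\geqslant\mathbb E\cos\frac{X-t_0}{\lambda}\geqslant\frac{23}{24}\cos1-\frac1{24}>\frac1{24},$$
contrary to (5). Moreover,
$$\|\mathcal F^ny-y\|\leqslant\|y-f(t_0)\|+\|f(t_0+n)-y\|\leqslant48\rho.$$
For an integer $r$ with $0\leqslant r<n$, it follows that $d(y)\leqslant d(\mathcal F^ny)+48\rho\leqslant d(\mathcal F^ry)+48\rho$. Non-expansiveness gives $\|\mathcal F^ry-\mathbb Ef(r+X)\|\leqslant\rho$, and convexity gives $d(\mathbb E\bar f(r+X))\leqslant D/4$. Therefore

$$d(y)\leqslant\frac D4+49\rho+\|\mathbb E\,(f-\bar f)(r+X)\|\qquad(0\leqslant r<n). \tag{6}$$

*Fourier estimate.* Define $g$ on $\mathbb Z$ by $g=f$ on $[t_0,t_0+3n[$ and $g=0$ elsewhere. Let $0\leqslant r<n$. The vectors $(f-\bar f)(r+X)$ and $(g-\bar g)(r+X)$ coincide when $X\in J$, because $\lambda\leqslant n$. They always differ by at most $2D$, so their expectations differ by at most $D/12$.

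The sequence $r\mapsto\mathbb E(g-\bar g)(r+X)$ is the image of $g$ by a convolution with multiplier
$$\mathbb E\,e^{\mathrm i\theta X}\cdot\Big(1-\frac1\lambda\sum_{j=0}^{\lambda-1}e^{\mathrm ij\theta}\Big).$$
Its modulus is at most $\lambda|\theta|\leqslant\frac1{24}$ for $|\theta|\leqslant1/(24\lambda)$. By (5), it is at most $\frac1{12}$ on the rest of $[-\pi,\pi]$. Parseval's identity for sequences in a Hilbert space yields
$$\sum_{r\in\mathbb Z}\|\mathbb E\,(g-\bar g)(r+X)\|^2\leqslant\frac{3nD^2}{144}.$$
One of the $n$ norms with $0\leqslant r<n$ is thus at most $D/6$. For this $r$, the last term of (6) is at most $D/6+D/12=D/4$. □

We can now compare all $\kappa$-regular pairs with the rotations.

**Theorem 4.1.** *For every $\kappa\geqslant1$ and every averaging sequence with $\gamma>0$,*
$$\frac{3\sigma}{4\gamma}\ \leqslant\ T(\kappa)\ \leqslant\ K\,\frac\sigma\gamma\,\min\Big\{a+1,\ \ln\frac{2\sigma}\gamma\Big\}.$$

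*Proof.* The lower bound is (4). For the upper bound, we first repeat the period until (5) holds.

The function $p$ is the characteristic function of the random sum $Y$ attached in Section 3 to one period. If $Y'$ is an independent copy of $Y$, then $|p(\theta)|^2=\mathbb E\cos\theta(Y-Y')$. Since $1-\cos ju\leqslant j^2(1-\cos u)$ for integers $j$, we get
$$1-|p(j\theta)|^2\leqslant j^2\left(1-|p(\theta)|^2\right).$$
For $\theta_\kappa/4000\leqslant\theta\leqslant\theta_\kappa$, the integer $j=\lceil\theta_\kappa/\theta\rceil$ is at most $4000$ and satisfies $\theta_\kappa\leqslant j\theta\leqslant2\theta_\kappa\leqslant\pi$. Hence $|p|^2\leqslant1-\gamma/4000^2$ on $[\theta_\kappa/4000,\pi]$. The random sum $X$ attached to
$$M=\left\lceil 2\cdot4000^2\,(\ln24)/\gamma\right\rceil$$
periods has characteristic function $p^M$, so it satisfies (5).

Let $(\mathcal F,x)$ be $\kappa$-regular. Put
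$$d_r=d(\mathcal R^rx),\qquad\eta=d_0^2-d_{2M}^2,\qquad\rho_r=\mathbb E\,\|\mathcal R^{r+M}x-\mathcal F^X\mathcal R^rx\|.$$
Corollary 3.1 gives $\rho_r^2\leqslant2\eta\ln(1+M\sigma)$ for $0\leqslant r<M$.

For a second bound, we use Lemma 3.1 together with Lemma 3.2 ii), which applies with the value $i$ to each of the $a+1$ steps of the $i$-th period. The Cauchy-Schwarz inequality and (3) give
$$\rho_r\leqslant\sum_{i=1}^M\sqrt{\frac{a+1}i}\,\sqrt{d_{r+i-1}^2-d_{r+i}^2}.$$
For fixed $i$, the mean of the last square root over $0\leqslant r<M$ is at most $\sqrt{\eta/M}$. As $\sum_{i\leqslant M}i^{-1/2}\leqslant2\sqrt M$, the mean of $\rho_r$ is at most $2\sqrt{(a+1)\eta}$.

Set $\Lambda=\min\{a+1,\ln(1+M\sigma)\}\geqslant1$. The two bounds show that $\rho_r\leqslant2\sqrt{\Lambda\eta}$ for some $r<M$. Proposition 4.1, applied to the pair $(\mathcal F,\mathcal R^rx)$ and to $y=\mathcal R^{r+M}x$, gives
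$$d_{2M}\leqslant d_{r+M}\leqslant\tfrac12d_0+98\sqrt{\Lambda\eta}.$$
It follows that $\eta\geqslant d_0^2/(392^2\Lambda)$. Indeed, the opposite inequality would give $d_{2M}<\frac34d_0$, hence $\eta>\frac7{16}d_0^2$, a contradiction.

Thus $2M$ periods multiply $d^2$ by at most $1-1/(392^2\Lambda)$. Regularity is preserved, so $O(\Lambda)$ repetitions halve $d$. The result follows from $M=O(1/\gamma)$. □

**Remark 4.1.** The ratio $\sigma/\gamma$ does not depend on the order of the steps. Although the steps do not commute in general, permuting them changes the halving time by at most a logarithmic factor. For a bounded number of averages per period, as in the experiments of [11], Theorem 4.1 determines $T(\kappa)$ up to a constant.

## 5. Limits of the acceleration

We now optimize over the sequence. The lower bounds use two elementary inequalities:

$$|1-\alpha+\alpha e^{2\mathrm iu}|\geqslant|\cos u|\quad(u\in\mathbb R),\qquad\cos u\geqslant e^{-u^2}\quad(|u|\leqslant\pi/4). \tag{7}$$

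They also use Dirichlet's box principle in the following form. Given real numbers $u_i$ and positive integers $b_i$ for $1\leqslant i\leqslant j$, there is an integer $1\leqslant r\leqslant b_1\cdots b_j$ such that each $ru_i$ lies within $\pi/b_i$ of $\pi\mathbb Z$.

### 5.1. Prescribed number of averages

**Theorem 5.1.** *Let $n=a+1$ and $\kappa\geqslant4^n$.*

i) *Every averaging sequence with $n$ terms satisfies $\tau(\kappa)\geqslant\exp(-2\pi^2n\,\kappa^{-1-1/n})$, hence $T(\kappa)\geqslant\kappa^{1+1/n}/(30n)$.*

ii) *The standard sequence $L_l=\lceil\kappa^{l/n}\rceil$, $0\leqslant l\leqslant a$, satisfies $T(\kappa)\leqslant Kn\,\kappa^{1+1/n}$.*

*Proof.* Put $q=\kappa^{1/n}\geqslant4$.

i) If $\sigma\leqslant\kappa/q$, then $L_l\theta_\kappa/2\leqslant\pi/4$ for all $l$, and (7) gives
$$-\ln|p(\theta_\kappa)|\leqslant\sigma^2\theta_\kappa^2/4\leqslant\sigma/(q\kappa).$$
If $\sigma>\kappa/q$, let $b=\lfloor q\rfloor\geqslant4$. The box principle gives $1\leqslant r\leqslant b^n\leqslant\kappa$ such that, for $\theta=\pi r/\kappa$, each $L_l\theta/2$ lies within $\pi/b$ of $\pi\mathbb Z$. This angle belongs to $[\theta_\kappa,\pi]$, and
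$$-\ln|p(\theta)|\leqslant\frac{n\pi^2}{b^2}\leqslant\frac{2n\pi^2}{q^2}\leqslant\frac{2n\pi^2\sigma}{q\kappa}.$$
This proves the bound on $\tau$. The bound on $T$ follows from (4).

ii) We have $q^l\leqslant L_l\leqslant2q^l$, so $\sigma\leqslant3\kappa/q$. For $\theta\in[\theta_\kappa,\pi]$, let $l$ be the largest index such that $L_l\theta\leqslant\pi$. If $l<a$, then $L_l\theta>\pi/(2q)$. If $l=a$, then $L_l\theta\geqslant q^a/\kappa=1/q$. In both cases,
$$1-|p(\theta)|^2\geqslant\sin^2(L_l\theta/2)\geqslant(\pi q)^{-2}.$$
Hence $\sigma/\gamma\leqslant3\pi^2q\kappa$, and Theorem 4.1 applies. □

For example, alternating one classical step with one step of length $\lceil\sqrt\kappa\rceil$ lowers the halving time from order $\kappa^2$ to order $\kappa^{3/2}$. No sequence with two terms achieves a better order.

### 5.2. Prescribed number of lengths

A length may be repeated many times within a period, and this gives better exponents. To attain them without the logarithm of Theorem 4.1, we use a monotonicity property of repeated midpoint steps. Let
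$$\Delta_L(x)=\max_{0\leqslant j<L}\|\mathcal F^jx-x\|.$$

**Lemma 5.1.** *For $0<j<L$, the quantity $\|\mathcal F^jx-x\|^2+\|\mathcal F^{L-j}x-x\|^2$ does not increase when $x$ is replaced by $S_Lx$. Consequently, for all positive integers $k$, $L$ and $L'$,*
$$\Delta_{L'}(S_L^kx)\leqslant\sqrt2\,\Delta_L(x)+\frac{2L'}{L\sqrt k}\,d(x).$$

*Proof.* Write $x^+=S_Lx=x+u$, so that $\mathcal F^Lx=x+2u$. Put $w_j=\mathcal F^jx-x$ and $w_j^+=\mathcal F^jx^+-x^+$.

The inequality $\|\mathcal F^jx^+-\mathcal F^jx\|\leqslant\|u\|$ reads $\|u+w_j^+-w_j\|\leqslant\|u\|$. It implies $\langle u,w_j^+-w_j\rangle\leqslant0$.

The inequality $\|\mathcal F^jx^+-\mathcal F^Lx\|\leqslant\|x^+-\mathcal F^{L-j}x\|$ reads $\|w_j^+-u\|\leqslant\|u-w_{L-j}\|$, that is,
$$\|w_j^+\|^2\leqslant\|w_{L-j}\|^2+2\langle u,w_j^+-w_{L-j}\rangle.$$
Add this to the same inequality for $L-j$. The inner products regroup into $2\langle u,w_j^+-w_j\rangle+2\langle u,w_{L-j}^+-w_{L-j}\rangle\leqslant0$, which proves the first claim.

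Let $y=S_L^kx$. The first claim gives $\Delta_L(y)\leqslant\sqrt2\,\Delta_L(x)$. The residual of $\mathcal F^L$ is twice that of $S_L$, so it does not increase along the iterates of $S_L$. Hence (3) gives $\|\mathcal F^Ly-y\|\leqslant2d(x)/\sqrt k$. Finally, any $0\leqslant t<L'$ can be written $t=hL+j$ with $0\leqslant j<L$ and $0\leqslant h\leqslant L'/L$, and then
$$\|\mathcal F^ty-y\|\leqslant\|\mathcal F^jy-y\|+h\|\mathcal F^Ly-y\|. \qquad\square$$

**Theorem 5.2.** *Let $\kappa\geqslant1$, let $m$ be a positive integer, and put $Q=\kappa^{2^m/(2^m-1)}$.*

i) *Every averaging sequence with at most $m$ distinct lengths satisfies $\tau(\kappa)\geqslant\exp(-\pi^2/Q)$, hence $T(\kappa)\geqslant Q/15$.*

ii) *Some standard sequence with at most $m$ distinct lengths satisfies $T(\kappa)\leqslant KQ$.*

*Proof.* i) By (4), it suffices to bound $\tau$. Put $q=\kappa^{1/(2^m-1)}$, so that $Q=q\kappa=q^{2^m}$.

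Suppose first that $q\geqslant4$. Let $\ell_1>\dots>\ell_m$ be positive integers which include all the lengths, and set
$$b_i=\max\left\{4,\left\lceil\sqrt{Q/\ell_i}\,\right\rceil\right\},\qquad B_0=1,\qquad B_j=b_1\cdots b_j.$$
The $b_i$ are nondecreasing. Let $j\in\{0,\dots,m\}$ be the least index such that

$$\ell_ib_iB_j\leqslant2\kappa\qquad\text{for all } i>j. \tag{8}$$

It exists because the condition is empty for $j=m$.

We claim that $B_j\leqslant\kappa$. For $h<j$, there is $i>h$ with $\ell_ib_iB_h>2\kappa$. If $b_i=4$, then $b_i\leqslant qB_h$. Otherwise $\ell_ib_i^2\leqslant2Q$, and again $b_i\leqslant2Q/(\ell_ib_i)\leqslant qB_h$. Since $b_{h+1}\leqslant b_i$, we obtain $qB_{h+1}\leqslant(qB_h)^2$. By induction, $qB_j\leqslant q^{2^j}\leqslant q\kappa$, which is the claim.

The box principle gives $1\leqslant r\leqslant B_j$ such that, for $\theta=\pi r/\kappa$, the number $\ell_i\theta/2$ lies within $\pi/b_i$ of $\pi\mathbb Z$ for all $i\leqslant j$. By (8), the same holds for $i>j$. The claim shows that $\theta\in[\theta_\kappa,\pi]$. By (7), a step of length $\ell_i$ multiplies the norm on this rotation by at least
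$$\exp(-\pi^2/b_i^2)\geqslant\exp(-\pi^2\ell_i/Q).$$
Hence $|p(\theta)|\geqslant\exp(-\pi^2\sigma/Q)$.

Suppose now that $q<4$. From (7) and the classical integral $\int_0^\infty-\ln|\cos u|\,u^{-2}du=\pi/2$, we get
$$\int_{\theta_\kappa}^\pi-\ln|p(\theta)|\,\frac{d\theta}{\theta^2}\leqslant\frac{\pi\sigma}4,\qquad\text{while}\qquad\int_{\theta_\kappa}^\pi\frac{d\theta}{\theta^2}\geqslant\frac{2\kappa}\pi.$$
Thus $-\ln\tau(\kappa)\leqslant\pi^2/(8\kappa)\leqslant\pi^2/Q$.

ii) Put $\tilde q=(128\kappa)^{1/(2^m-1)}$ and $\tilde Q=\tilde q^{\,2^m}\leqslant128^2Q$. The numbers
$$u_i=8^{-i}\,\tilde Q\,\tilde q^{\,-2^i}\qquad(0\leqslant i\leqslant m)$$
decrease from $u_0=128\kappa$ to $u_m<1$, and they satisfy $u_{i-1}^2/u_i=8^{2-i}\tilde Q$. Let $m'\leqslant m$ be the first index such that $u_{m'}\leqslant1$. Define
$$\ell_i=\lceil u_i\rceil\quad(0\leqslant i\leqslant m'),\qquad k_i=\left\lceil4^{i+4}(\ell_{i-1}/\ell_i)^2\right\rceil\quad(1\leqslant i\leqslant m').$$
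Note that $\ell_{m'}=1$. One period applies $S_{\ell_i}^{k_i}$ for $i=m',m'-1,\dots,1$, in this order, and then $S_1$. This sequence is standard and uses at most $m$ lengths.

For $1\leqslant i\leqslant m'$ we have $u_i\leqslant\ell_i\leqslant\ell_{i-1}\leqslant2u_{i-1}$, so
$$k_i\ell_i\leqslant8\cdot4^{i+4}\,u_{i-1}^2/u_i=2^{17-i}\tilde Q.$$
Therefore $\sigma=O(Q)$.

It remains to see that one period halves the distance. Let $(\mathcal F,x)$ be $\kappa$-regular and $D=d(x)$. Put $y_{m'}=x$, $y_{i-1}=S_{\ell_i}^{k_i}y_i$ and $\delta_i=\Delta_{\ell_i}(y_i)$. Then $\delta_{m'}=0$, and Lemma 5.1 gives $\delta_{i-1}\leqslant\sqrt2\,\delta_i+2^{-i-3}D$. Hence
$$\delta_0\leqslant\frac D{16}\sum_{h\geqslant0}2^{-h/2}\leqslant\frac D4.$$
The point $y_0$ is thus within $D/4$ of its Cesàro mean of length $\ell_0\geqslant128\kappa$. Lemma 4.1 gives $d(y_0)\leqslant D/2$, and the last step does not increase $d$. □

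The optimal exponents for one, two, three and four lengths are $2$, $\frac43$, $\frac87$ and $\frac{16}{15}$. The constants do not depend on $m$. So no sequence does better than order $\kappa$, and this order can be reached exactly when $m\geqslant\log_2\ln\kappa-O(1)$.

**Remark 5.1.** When $\kappa\geqslant4^{2^m-1}$, the angle constructed in i) depends only on $\kappa$ and on the set of lengths. The bound on the rate then applies to every rule which picks its lengths from a fixed set of $m$ values, even if it chooses their order and the relaxation parameters from the observed iterates.

## 6. Asymptotic behavior in the piecewise linear-quadratic case

Theorem 4.1 involves the gap $\gamma$, which saturates at $1$ when a single period damps the rotations strongly. One could hope to replace $\gamma/\sigma$ by $-\ln\tau(\kappa)$ in the resulting linear rate, and so extend the mean rate of [11, Section 5.2] beyond polyhedral functions. This is impossible, even with a loss of a power of $\ln\sigma$.

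**Theorem 6.1.** *For every sufficiently large integer $k$, consider the standard sequence defined by*
$$\mathcal R=S_1\circ S_3^k\circ S_2^{2k}\circ S_3^k,\qquad\sigma=10k+1.$$
*It satisfies $\tau(1)\leqslant0.99$. However, there are a convex piecewise linear-quadratic function $F$ on $\mathbb R^3$ and an indicator function $C$ of a plane such that $\mathcal F=N_C\circ N_F$ has the following properties.*

i) *$fix(\mathcal F)=\{0\}$, and $(\mathcal F,x)$ is $1$-regular for every $x$.*

ii) *$\|\mathcal R^jx\|\geqslant\sigma^{-6j}\|x\|$ for all $j\geqslant 0$ and all $x$ in a cone with non-empty interior.*

*On this cone the mean rate per evaluation is at least $\sigma^{-6/\sigma}$, which tends to $1$.*

The example has two modes, of periods $2$ and $3$. The center of rotation of each mode depends on the amplitude of the other, so that removing one mode excites the other.

*Proof.* For $\pi/3\leqslant\theta\leqslant\pi$,
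$$\left|\cos\theta\cos\tfrac{3\theta}2\right|=\tfrac12\left|\cos\tfrac\theta2+\cos\tfrac{5\theta}2\right|\leqslant0.94.$$
Hence $\tau(1)\leqslant0.94^{2k/\sigma}\leqslant0.94^{2/11}<0.99$.

*Construction.* Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$. Let $\omega=e^{2\pi\mathrm i/3}$ and $\varepsilon=k^{-3}$. The orthogonal reflections
$$R(u,v)=(-u,\bar v),\qquad R'(u,v)=(u,\omega\bar v)$$
have the product $U(u,v)=R'R(u,v)=(-u,\omega v)$. With $b_1=(1,-1)$, $b_2=(1,\omega)$ and $b_3=(1,\omega^2)$, set
$$W(x)=\frac16\sum_{j=1}^3|\langle b_j,x\rangle|\,b_j.$$
Both $W$ and $N=(1-\varepsilon)R+\varepsilon W$ are non-expansive piecewise linear gradient maps. Hence $\frac12(I+N)$ is a non-expansive gradient of a convex function. By Moreau's characterization [15], every such map is the proximal operator of a closed proper convex function $F$. A convex function with a piecewise linear proximal operator is piecewise linear-quadratic [18, Proposition 12.30].

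Let $C$ be the indicator function of the plane fixed by $R'$. Then
$$\mathcal F=R'N=U+\varepsilon G,\qquad G=R'W-U.$$
The map $G$ is positively homogeneous and 2-Lipschitz. Thus $\|x-\mathcal Fx\|\geqslant(\sqrt3-2\varepsilon)\|x\|\geqslant\|x\|$, which proves i).

Put $E_2=\mathbb R\times\{0\}$ and $E_3=\{0\}\times\mathbb C$. Let $\{L,L'\}=\{2,3\}$, and let $\Pi,\Pi'$ be the orthogonal projectors onto $E_L,E_{L'}$. We have

$$\Pi'G(Uz)=\Pi'G(z),\qquad\|\Pi'G(z)\|\geqslant\tfrac16\|z\|\qquad(z\in E_L). \tag{9}$$

Indeed, the complex component of $G(u,0)$ is $-\omega|u|/3$. The real component of $G(0,v)$ is $\frac16\sum_{j=0}^2|\langle\omega^j,v\rangle|$, and $\sum_j\langle\omega^j,v\rangle^2=\frac32|v|^2$.

*Transfer between the modes.* We claim that, uniformly for $\|x\|=1$,

$$S_{L'}^kS_L^kx=\varepsilon\,(I-U)^{-1}\Pi'G(\Pi x)+O(\varepsilon/k). \tag{10}$$

Let $A=\frac12(I+U^L)$. It is the identity on $E_L$, and it acts on $E_{L'}$ with norm at most $\frac12$. Hence $\|A^j-\Pi\|\leqslant2^{-j}$. The operator $A'=\frac12(I+U^{L'})$ has the symmetric properties. On the unit ball, which contains all the iterates,
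$$S_Lz=Az+\frac\varepsilon2G_L(z)+O(\varepsilon^2),\qquad G_L(z)=\sum_{h=0}^{L-1}U^{L-1-h}G(U^hz),$$
and likewise for $L'$. During the $2k$ steps, the iterates stay within $O(k\varepsilon)$ of those obtained with $\varepsilon=0$. Since $G_L$ and $G_{L'}$ are 6-Lipschitz,
$$S_{L'}^kS_L^kx=A'^kA^kx+\frac\varepsilon2(\Sigma_1+\Sigma_2)+O(k^2\varepsilon^2),$$
where
$$\Sigma_1=\sum_{j=0}^{k-1}A'^kA^{k-1-j}G_L(A^jx),\qquad\Sigma_2=\sum_{j=0}^{k-1}A'^{\,k-1-j}G_{L'}(A'^jA^kx).$$
The term $A'^kA^kx$ is $O(2^{-k})$.

In $\Sigma_2$, replacing $A^k$ by $\Pi$ costs $O(k2^{-k})$. The vector $z_j=A'^j\Pi x$ belongs to $E_L$ and has norm at most $2^{-j}$. By (9),
$$\Pi'G_{L'}(z_j)=(I+U+\dots+U^{L'-1})\,\Pi'G(z_j)=0,$$
because $U$ acts on $E_{L'}$ as a primitive $L'$-th root of unity. So $G_{L'}(z_j)$ lies in $E_L$, where $A'$ has norm at most $\frac12$. Each term is then $O(2^{-k})$, and $\Sigma_2=O(k2^{-k})$.

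In $\Sigma_1$, replacing $A'^k$ by $\Pi'$ costs $O(k2^{-k})$. Replacing next $A^jx$ by $\Pi x$ costs $O(2^{-(k-j)}2^{-j})$ in the term of index $j$. Summing the geometric series on $E_{L'}$ and using (9), we get
$$\tfrac12\Sigma_1=(I-U^L)^{-1}(I+U+\dots+U^{L-1})\,\Pi'G(\Pi x)+O(k2^{-k}),$$
where the inverse is taken on $E_{L'}$. The product of the two operators is $(I-U)^{-1}$. As $k^2\varepsilon^2=\varepsilon/k$ and $2^{-k}=O(\varepsilon/k)$, this proves (10).

*An invariant cone.* The main term of (10) belongs to $E_{L'}$. By (9), its norm is at least $\varepsilon\|\Pi x\|/12$. By homogeneity, for $k$ large, the point $y=S_{L'}^kS_L^kx$ therefore satisfies

$$\|\Pi x\|\geqslant\tfrac14\|x\|\quad\Longrightarrow\quad\|y\|\geqslant\frac\varepsilon{50}\|x\|\ \text{ and }\ \|\Pi'y\|\geqslant\tfrac34\|y\|. \tag{11}$$

Let $\mathcal K$ be the cone of points $x=(u,v)$ with $|v|\geqslant\frac14\|x\|$, and let $x\in\mathcal K$. Apply (11) first with $L=3$ and then with $L=2$. The point $y=S_3^kS_2^{2k}S_3^kx$ has norm at least $\varepsilon^2\|x\|/2500$, and its complex component has modulus at least $\frac34\|y\|$.

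Since $|1+\omega|=1$, the complex component of $\mathcal Rx=S_1y$ has modulus at least
$$\left(\tfrac38-\varepsilon\right)\|y\|\geqslant\tfrac14\|y\|\geqslant\tfrac14\|\mathcal Rx\|.$$
Thus $\mathcal Rx\in\mathcal K$ and $\|\mathcal Rx\|\geqslant10^{-4}k^{-6}\|x\|\geqslant\sigma^{-6}\|x\|$. Property ii) follows by induction. □

## 7. Conclusion

Under an error bound, the product of cosines of Lenoir and Mahey determines the worst-case halving time of every periodic averaging sequence up to a logarithmic factor. The design of a sequence thus reduces to a problem about one trigonometric polynomial. We have found the optimal order in $\kappa$ for a fixed number of averages and for any number of distinct lengths; the sequences which attain it require an upper bound on $\kappa$. The asymptotic rate given by the same product does not extend to piecewise linear-quadratic functions. We do not know whether the logarithm in Theorem 4.1 is needed for some long sequences.
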